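# THE PRICE OF CALL-SERVICE IN DECISION-THEORETIC TROUBLESHOOTING

Claude

*Autonomous unpublished manuscript*

**Key words:** Decision-theoretic troubleshooting, call service, approximation algorithm, hardness of approximation.

## Abstract

We determine how much harder troubleshooting can become when one may give up at any time and call service for a fixed fee. The models may contain questions, dependent actions, multiple faults and precedence constraints. We require only that each step has a fixed cost and a fixed, initially unknown outcome, and that no step undoes a repair or blocks another step.

Let $\rho=e/(e-1)\approx1.582$. Every optimal strategy without service can be pruned to a $\rho$-approximation with service. When the scenarios are listed explicitly, any $\alpha$-approximation without service that works for all priors yields a $(1+\varepsilon)\alpha\rho$-approximation with service.

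Both factors are optimal. Beating $\rho$ by a constant is NP-hard on a class that is trivial without service, and for no $\alpha$ can a polynomial black-box reduction beat $\alpha\rho$ by a constant. Pruning is exactly optimal when there are no questions, the precedence constraints form a partial order, and the probability of repair is supermodular.

## Introduction

Suppose that your printer fails, and that its manual contains a troubleshooting chart of minimal expected cost. The chart was designed for someone who continues until the printer works. You can also pay a fixed fee to a technician, so you have two ways to proceed:

- Follow the chart and give up at a well-chosen moment.
- Discard the chart and plan anew with the fee in mind.

The first way is essentially that of Heckerman, Breese and Rommelse [8]. Jensen and Nielsen [11] conjectured that the service option makes even **basic troubleshooting** (a single fault, one action per fault, no questions) harder than sorting. Lín [13] refuted this by showing that, in the basic model, it suffices to cut the sorted sequence at the right place.

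The question behind the conjecture remains: **does call-service make troubleshooting harder, and by how much?** Algorithms and complexity results for richer models, such as [14,15,18], concern a troubleshooter who does not give up early. It is not clear that they say anything about the problem with service. A good chart may be shaped mostly by difficult faults that we would leave to the technician. It may also omit questions whose only use is to tell us when to give up.

We show that the worst-case price of the service option is exactly the factor $\rho=e/(e-1)$:

- An exact solution without service gives a $\rho$-approximation with service (Theorem 1).
- For explicitly listed scenarios, an $\alpha$-approximation that works for all priors gives a $(1+\varepsilon)\alpha\rho$-approximation (Theorem 2).
- With a prescribed order of actions and yes/no questions, the problem is trivial without service and NP-hard to approximate within $\rho-\varepsilon$ with it (Theorem 3). The jump in complexity suspected in [11] therefore does occur, although not in the basic model.
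- For every $\alpha\ge1$, the factor $\alpha\rho$ is optimal among black-box reductions (Theorem 4).

Theorem 5 gives a general condition under which nothing is lost. It covers the model of [13].

The closest earlier reduction that we know is due to Chawla, Gergatsouli, McMahan and Tzamos [2, Claim 4.3]. It concerns one problem, uniform min-sum set cover with feedback. It simulates the outside option in an enlarged instance and turns a ratio $\alpha$ into $3\alpha$. Our reduction changes only the prior, so it keeps all the structure of the actions and questions.

The constant $\rho$ comes from the randomized ski-rental rule of Karlin et al. [12], and ski rental was used to obtain stopping rules for correlated search in [3]. That rule tells us when to stop a *given* strategy. Our main task is to show that a strategy planned without service is one worth stopping. Other borrowed ideas are credited where they are used.

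## 1. Problem statement and results

A **model** has a finite set $\Omega$ of **scenarios**, with prior probabilities $p_\omega>0$, and a finite set of **steps** (actions and questions). Each step has a fixed positive cost, and its outcome is determined by the scenario. A scenario thus specifies the faults together with any noise in the actions and answers. We make two assumptions.

- Whether a step is **available** depends only on the set of steps already performed. If it is available after a set, it is available after every superset.
- In each scenario, whether the device **works** depends only on the set of steps performed. If it works after a set, it works after every superset. It does not work initially, and we notice as soon as it does.

A **strategy** is a decision tree of available steps, none repeated along a path. Each session ends when the device works or when we use the action $CS$ (**call service**), which costs $C>0$.

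Let $t_\omega(\tau)$ be the cost of the steps that strategy $\tau$ performs in scenario $\omega$. Let $b_\omega(\tau)=1$ if $\tau$ calls service in $\omega$, and $b_\omega(\tau)=0$ otherwise. Define

$$ECR(\tau)=\sum_\omega p_\omega\big(t_\omega(\tau)+C\,b_\omega(\tau)\big),\qquad OPT=\min_\tau ECR(\tau).$$

A strategy is **service-free** if it never calls service. We assume that such a strategy exists. For a service-free $\sigma$ and nonnegative weights $w$, put $ECR_w(\sigma)=\sum_\omega w_\omega t_\omega(\sigma)$.

REMARK. Opening a cost cluster as in [15] is a step that makes other steps available. If some faults cannot be repaired, as in [13], we add a last-resort action that always succeeds, costs more than $C$, and is available after all other actions. This does not change $OPT$.

DEFINITION. For a service-free $\sigma$, the strategy $\mathbf{prune}(\sigma)$ is obtained by visiting the nodes of $\sigma$ from the leaves upwards. A subtree is replaced by $CS$ whenever its current conditional expected cost exceeds $C$.

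By backward induction, $\mathbf{prune}(\sigma)$ is the best strategy that can be obtained from $\sigma$ by replacing subtrees with $CS$.

**THEOREM 1.** In every model, every optimal service-free strategy $\sigma$ satisfies, for every $C>0$,

$$ECR(\mathbf{prune}(\sigma))\le\rho\cdot OPT .$$

REMARK. The proof attains this bound in expectation by running $\sigma$ with a random budget. Neither $\Omega$ nor the tree of $\sigma$ has to be written down. For example, the optimal strategy for testing a $k$-out-of-$n$ system [1,16] gives a randomized polynomial-time $\rho$-approximation when testing may be abandoned for a fee. There, "works" means that the results determine the state of the system.

Optimal service-free strategies are often NP-hard to find [14], so we turn to approximate ones.

DEFINITION. An **$\alpha$-oracle** for a model takes any prior $w$ on $\Omega$. It returns a service-free strategy whose $ECR_w$ is at most $\alpha$ times the minimum over service-free strategies.

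**THEOREM 2.** Let the scenarios be listed explicitly, let all costs be integers, and let $B$ be the total cost of all steps. Given an $\alpha$-oracle and $\varepsilon>0$, Algorithm 1 returns a strategy with $ECR\le(1+\varepsilon)\,\alpha\rho\cdot OPT$. If the oracle runs in polynomial time, the algorithm runs in time polynomial in the input size and $1/\varepsilon$.

**Algorithm 1.**

1. Put $\Lambda=1+\lceil\log_2B\rceil$, $k_0=\Lambda\lceil\log_2C\rceil$ and $k_1=\lceil2\Lambda/\varepsilon\rceil$. Let $\sigma_0$ be the oracle's answer for $p$.
2. **for** $k=0,\dots,k_0+k_1-1$: let $\sigma_{k+1}$ be the oracle's answer for the prior proportional to
$$w_\omega=p_\omega\min\{1,\;C/t_\omega(\sigma_k)\}.$$
3. **return** the best of the strategies $\mathbf{prune}(\sigma_k)$.

For the first lower bound, call a model a **chain model** if it has the following properties:

- Exactly one fault is present, and each fault has its own perfect repair action.
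- The actions must be performed in a prescribed order.
- All other steps are yes/no questions, whose answers may be noisy and correlated.

Without service, performing the actions in order and asking nothing is optimal in every scenario. Chain models therefore have a trivial $1$-oracle.

**THEOREM 3.** For every $\varepsilon>0$, it is NP-hard to approximate $OPT$ within $\rho-\varepsilon$ on chain models with explicitly listed scenarios.

By Theorem 1, the approximation threshold of this class is exactly $\rho$, unless P = NP.

DEFINITION. A **black-box reduction** receives $\Omega$, $p$, $C$ and the descriptions of some **public** steps. It may call an $\alpha$-oracle for the whole model, and it learns the description of every step occurring in the answers. Its output may use only public steps and steps it has learned. It may be randomized, and its computing time is unlimited.

**THEOREM 4.** For all $\alpha\ge1$ and $\varepsilon>0$ there is $\kappa>0$ such that the following holds for infinitely many $n$. For every black-box reduction making at most $\exp(n^\kappa)$ calls, there are a model with $n$ scenarios and an $\alpha$-oracle on which, with probability at least $0.9$, the output has $ECR\ge(\alpha\rho-\varepsilon)\,OPT$.

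Finally, suppose that availability is given by a partial order, so that a step is available once all its predecessors have been performed. The sets that can be performed are then the **ideals** (down-closed sets) of the order. Let $g(S)$ be the probability that the device works after the ideal $S$.

**THEOREM 5.** Suppose that availability is given by a partial order, that steps reveal nothing except whether the device works, and that

$$g(S\cup S')+g(S\cap S')\ge g(S)+g(S')$$

for all ideals $S,S'$. Then $\mathbf{prune}(\sigma)$ is optimal for every optimal service-free $\sigma$ and every $C>0$.

REMARK. The inequality holds whenever each scenario has a set $D_\omega$ such that the device works exactly when $D_\omega\subseteq S$. This covers the model of [13], the cost-cluster trees of [15], and multiple faults with any joint distribution and one action per fault. It also covers chain models without questions.

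## 2. Proofs of Theorems 1 and 2

For a service-free $\sigma$, define the **capped cost**

$$\mu_C(\sigma)=\sum_\omega p_\omega\min\{t_\omega(\sigma),C\}.$$

The first lemma is the ski-rental rule of [12].

**LEMMA 1.** Every service-free $\sigma$ satisfies $ECR(\mathbf{prune}(\sigma))\le\rho\,\mu_C(\sigma)$.

*Proof:* Draw a budget $T\in[0,C]$ with density $e^{T/C}/(C(e-1))$. Follow $\sigma$, but call service instead of starting a step that would raise the total cost above $T$.

In a scenario with $t_\omega(\sigma)=x$, we pay $x$ if $x\le T$, and at most $T+C$ otherwise. The derivative of $Te^{T/C}$ is $(T+C)e^{T/C}/C$. Hence, for $x\le C$, the expected payment is at most

$$\frac{xe^{x/C}}{e-1}+x\,\frac{e-e^{x/C}}{e-1}=\rho x .$$

For $x>C$ it is at most $Ce/(e-1)=\rho C$. For each $T$, the strategy arises from $\sigma$ by replacing subtrees with $CS$, so $\mathbf{prune}(\sigma)$ is at least as good. ■

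**LEMMA 2.** For every strategy $\tau$ and every service-free $\sigma$, there is a service-free strategy $\tau*\sigma$ such that

$$t_\omega(\tau*\sigma)\le t_\omega(\tau)+b_\omega(\tau)\,t_\omega(\sigma)\qquad\text{for all }\omega .$$

*Proof:* Follow $\tau$. If it is about to call service, run $\sigma$ from its root instead. When $\sigma$ asks for a step that has already been performed, reuse the recorded outcome. Stop when the device works.

The set of steps actually performed always contains the set requested so far by $\sigma$. Hence every new step that $\sigma$ requests is available. Moreover, as long as the device does not work, it would not work under $\sigma$ alone. So $\sigma$ follows its usual path, and the device works by the end of that path at the latest. ■

*Proof (of THEOREM 1):* Let $\tau$ attain $OPT$. The optimality of $\sigma$ gives $ECR_p(\sigma)\le ECR_p(\tau*\sigma)$. Apply Lemma 2, and cancel the terms $p_\omega t_\omega(\sigma)$ with $b_\omega(\tau)=1$ from both sides:

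$$\sum_{\omega:\,b_\omega(\tau)=0}p_\omega t_\omega(\sigma)\le\sum_\omega p_\omega t_\omega(\tau).$$

Each scenario with $b_\omega(\tau)=1$ contributes at most $p_\omega C$ to the capped cost. Therefore

$$\mu_C(\sigma)\le OPT, \tag{1}$$

and Lemma 1 completes the proof. ■

**COROLLARY.** Let $\sigma$ be an optimal service-free strategy. For every service-free $\sigma'$ and every concave non-decreasing $h$ with $h(0)=0$,

$$\sum_\omega p_\omega h(t_\omega(\sigma))\le\rho\sum_\omega p_\omega h(t_\omega(\sigma')).$$

*Proof:* By (1) and Lemma 1, $\mu_C(\sigma)\le\rho\,\mu_C(\sigma')$ for every $C>0$. On the finitely many costs that occur, $h$ agrees with a nonnegative combination of functions $x\mapsto\min\{x,C\}$. ■

The cancellation leading to (1) fails for $\alpha>1$, because the error allowed on expensive scenarios may far exceed $OPT$. Algorithm 1 therefore lowers their weights. Its update is a majorize–minimize step [10] for the concave function

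$$\varphi(x)=\begin{cases}x,&x\le C,\\ C\,(1+\ln(x/C)),&x>C.\end{cases}$$

This function is chosen so that $\varphi'(x)\le1$ and $x\varphi'(x)=\min\{x,C\}$. Put $\Phi_k=\sum_\omega p_\omega\varphi(t_\omega(\sigma_k))$.

**LEMMA 3.** In every iteration, $\Phi_{k+1}\le\Phi_k-\mu_C(\sigma_k)+\alpha\,OPT$.

*Proof:* Write $x_\omega=t_\omega(\sigma_k)$. The weights of the iteration are $w_\omega=p_\omega\varphi'(x_\omega)$, so $ECR_w(\sigma_k)=\mu_C(\sigma_k)$. By concavity,

$$\Phi_{k+1}-\Phi_k\le ECR_w(\sigma_{k+1})-\mu_C(\sigma_k).$$

Let $\tau$ attain $OPT$. Normalizing $w$ does not affect the oracle's guarantee. Lemma 2 and the bounds $w_\omega\le p_\omega$ and $w_\omega x_\omega\le p_\omega C$ give

$$ECR_w(\sigma_{k+1})\le\alpha\,ECR_w(\tau*\sigma_k)\le\alpha\sum_\omega w_\omega\big(t_\omega(\tau)+b_\omega(\tau)x_\omega\big)\le\alpha\,OPT .$$

■

*Proof (of THEOREM 2):* For $x\le B$ we have $\varphi(x)\le\Lambda\min\{x,C\}$. Hence $\Phi_k\le\Lambda\mu_C(\sigma_k)$, and in particular $\Phi_0\le\Lambda C$. Lemma 3 yields

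$$\Phi_{k+1}\le(1-1/\Lambda)\Phi_k+\alpha\,OPT .$$

Costs are positive integers, so $OPT\ge1$. Consequently

$$\Phi_{k_0}\le e^{-k_0/\Lambda}\Lambda C+\Lambda\alpha\,OPT\le2\Lambda\alpha\,OPT .$$

Now sum Lemma 3 over the last $k_1$ iterations. Since the potential is nonnegative,

$$\frac1{k_1}\sum_{k=k_0}^{k_0+k_1-1}\mu_C(\sigma_k)\le\frac{\Phi_{k_0}}{k_1}+\alpha\,OPT\le(1+\varepsilon)\,\alpha\,OPT .$$

Lemma 1, applied to the smallest term, gives the ratio.

There are $k_0+k_1+1$ oracle calls. Each weight is $p_\omega$ times a ratio of integers not exceeding $B$, so the priors have polynomial bit length. Evaluating and pruning a strategy on the listed scenarios takes polynomial time. ■

## 3. Proof of Theorem 3

Both lower bounds use the following **geometric chain**. Fix an integer $K\ge2$ and put $C=K$. There are unit-cost actions $A_1,\dots,A_{2K}$, to be performed in this order. The fault is an index $J\in\{1,\dots,K\}\cup\{2K\}$, and it is repaired by $A_J$. Its distribution is

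$$P(J=j)=\tfrac1K\left(1-\tfrac1K\right)^{j-1}\quad(j\le K),\qquad P(J=2K)=\theta:=\left(1-\tfrac1K\right)^K .$$

Note that $1/(1-\theta)\to\rho$ as $K\to\infty$.

**LEMMA 4.** Every strategy using only the chain and $CS$ has expected cost at least $K$. A troubleshooter who is told whether $J=2K$ can achieve $E\min\{J,K\}=K(1-\theta)$.

*Proof:* Trying $j\le K$ actions and then calling service costs

$$\sum_{i=0}^{j-1}\left(1-\tfrac1K\right)^i+K\left(1-\tfrac1K\right)^j=K .$$

Once $A_K$ has failed, every continuation costs at least $K$, so going further does not help.

The informed troubleshooter calls service at once if $J=2K$, and follows the chain otherwise. This costs $E\min\{J,K\}=\sum_{i=0}^{K-1}(1-1/K)^i=K(1-\theta)$. ■

We shall hide the bit "$J=2K$" behind a covering problem. Ezra, Feldman and Schlesinger [4, Proposition 3.2], extending Feige [5], proved the following.

**FACT.** Fix $L>1$ and $0<\eta<1/e$. Given an integer $k$ and a family of subsets of a finite set $U$, each of size $|U|/k$, it is NP-hard to distinguish between two cases:

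- **Yes:** some $k$ of the sets cover $U$, and hence partition it.
- **No:** for every $\beta\le L$, any $\beta k$ of the sets cover at most a fraction $1-e^{-\beta}+\eta$ of $U$.

We take $L=K^2$ and $\eta=\gamma:=e^{-L}/2$. In the No case, any collection of at most $Lk$ sets then leaves at least a fraction $\gamma$ of $U$ uncovered.

**LEMMA 5.** In the No case, let $u_1,\dots,u_r$ be independent uniform elements of $U$. Suppose that a procedure adaptively chooses at most $Lk$ sets, and after each choice learns for which $i$ the set contains $u_i$. Then it covers all the $u_i$ with probability at most $(1-\gamma)^r$.

*Proof:* Consider a moment when a fraction $v\ge\gamma$ of $U$ is uncovered and $j$ of the $u_i$ are uncovered. Given the history, these $j$ elements are independent and uniform on the uncovered part. We show by backward induction that the conditional probability of covering them all is at most $(1-\gamma/v)^j$, where $0^0=1$.

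This is clear if the procedure stops. Otherwise the next set reduces $v$ to some $v'\ge\gamma$. The number $j'$ of elements still uncovered is binomial with parameters $j$ and $v'/v$, so

$$E\,(1-\gamma/v')^{j'}=\Big(1-\frac{v'}{v}\cdot\frac{\gamma}{v'}\Big)^j=(1-\gamma/v)^j .$$

Initially $v=1$ and $j=r$. ■

*Proof (of THEOREM 3):* Choose a constant $r$ with $(1-\gamma)^r\le1/(L+3K)$. A scenario is a triple $(J,u,y)$, where:

- $J$ is the fault of the geometric chain,
- $u\in U^r$ is uniform and independent of $J$,
- given $J$ and $u$, the vector $y\in\{0,1\}^r$ is uniform subject to having odd parity exactly when $J=2K$.

Thus $y$ is a secret sharing of the hidden bit. (Hirahara [9] uses secret sharing in a similar spirit to prove hardness of learning.) For each set $S$ of the family, add a question of cost $1/k$ with answer

$$\bigoplus_{i:\,u_i\in S}y_i .$$

For fixed $K$, this chain model has polynomial size.

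*Yes case.* Ask the $k$ questions of a partition, at total cost 1. The parity of the answers is the parity of $y$. By Lemma 4, $OPT\le1+K(1-\theta)$.

*No case.* Let $\tau$ be any strategy. Let $\tau'$ follow $\tau$, except that it calls service instead of asking an $(Lk+1)$-st question. At that moment at least $L=K^2$ has been spent, so

$$ECR(\tau')\le(1+1/K)\,ECR(\tau).$$

Every session of $\tau'$ costs at most $L+3K$.

Let $P_0$ be the distribution in which $y$ is instead uniform on $\{0,1\}^r$ and independent of $(J,u)$. Let $\tau'$ call service on any history that is impossible in the real model. Under $P_0$, fixing $(u,y)$ leaves the distribution of $J$ unchanged and turns $\tau'$ into a strategy on the chain with some extra costs. By Lemma 4, its expected cost under $P_0$ is at least $K$.

Let $\mathcal E$ be the event that every $u_i$ lies in a set whose question is asked. Fixing $(J,y)$ and applying Lemma 5 gives $P_0(\mathcal E)\le(1-\gamma)^r$.

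Now fix $(J,u)$ and a leaf of $\tau'$ such that some $u_i$ lies in none of the sets asked about on the path to that leaf. Whether the leaf is reached does not depend on $y_i$. The other $r-1$ bits are uniform under both distributions, so the leaf has the same conditional probability under both. Hence the sessions outside $\mathcal E$ contribute equally to the two expected costs, and

$$ECR(\tau')\ge K-(L+3K)\,P_0(\mathcal E)\ge K-1 .$$

It follows that $OPT\ge(K-1)/(1+1/K)\ge K-2$.

The ratio between the two cases is at least $(K-2)/(1+K(1-\theta))$. This exceeds $\rho-\varepsilon$ for a sufficiently large constant $K$. ■

## 4. Proof of Theorem 4

For $\alpha=1$, make the geometric chain public and add a non-public question "is $J=2K$?" of cost 1. Split the scenarios into copies to obtain any desired $n\ge K+1$. The oracle always returns the chain. By Lemma 4, the ratio is at least $K/(1+K(1-\theta))$, which tends to $\rho$.

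From now on let $\alpha>1$ and $a=\lceil(\alpha+2)/(\alpha-1)\rceil$. Fix $K$ so large that

$$\frac{K-1}{a+3+K(1-\theta)/\alpha}\ge\alpha\rho-\varepsilon. \tag{2}$$

Let $M\ge32K^3$ be a large integer, and put $m_i=M^{i+1}$ and $N=M^{2K+1}$. Split each value of $J$ into $N$ equally likely scenarios, so that $n=(K+1)N$. The service cost is again $K$.

The public steps are:

- an action $A_0$ of cost $a$, which repairs nothing and must precede every other step,
- the chain $A_1,\dots,A_{2K}$,
- for $0\le i<2K$ and every $H\subseteq\Omega$ with $|H|\le m_i$, a **shortcut** $R_{i,H}$ of cost $1/(2K)$, which is available after $A_i$ and repairs exactly the scenarios in $H$.

There are two non-public steps, each of cost 1. One is the question $Q$: "is $J=2K$?". The other is an action $R_G$ that repairs a set $G\subseteq\Omega$. We choose $G$ at random, including each scenario independently with probability $1-1/\alpha$. Actions reveal only whether they succeed.

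The shortcuts allow the oracle to handle concentrated priors without disclosing $R_G$. For a prior $w$, let $H_i$ consist of the $m_i$ heaviest scenarios, with ties broken in a fixed order. Define the public sequence

$$\pi_w=[A_0,\,R_{0,H_0},\,A_1,\,R_{1,H_1},\,\dots,\,A_{2K-1},\,R_{2K-1,H_{2K-1}},\,A_{2K}].$$

**LEMMA 6.** For each fixed $w$, the sequence $\pi_w$ is a valid answer of an $\alpha$-oracle with probability at least $1-2Ke^{-M/(8K^2)}$ over the choice of $G$.

*Proof:* Put $V_i=\{\omega\notin H_i:J(\omega)>i\}$ and $W=\sum_{i=1}^{2K-1}w(V_i)$. The sequence performs $A_{i+1}$ exactly on $V_i$, and its shortcuts cost at most 1 in total. Hence

$$ECR_w(\pi_w)\le a+2+W .$$

Each scenario in $V_i$ has weight at most $1/m_i$, so $\sum_{\omega\in V_i}w_\omega^2\le1/M$. By Hoeffding's inequality [7] and a union bound, with the stated probability

$$w(V_i\setminus G)\ge\frac{w(V_i)}\alpha-\frac1{4K}\qquad(1\le i<2K).$$

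Assume these inequalities, and let $\sigma$ be any service-free strategy. For $1\le i<2K$, let $Z_i$ be the set of scenarios that $\sigma$ repairs by a shortcut $R_{j,H}$ with $j<i$, at total cost at most $a+2K$.

The unrepaired scenarios follow at most two paths in $\sigma$, because $Q$ is the only question. Within cost $a+2K$, each path contains at most $4K^2$ shortcuts. Thus $|Z_i|\le8K^2m_{i-1}$, and

$$w(V_i\cap Z_i)\le\frac{8K^2}{M}\le\frac1{4K}.$$

If $\omega\in V_i\setminus(G\cup Z_i)$, then $\sigma$ either performs $A_0,\dots,A_i$ in $\omega$ or pays more than $a+2K$. In both cases $t_\omega(\sigma)\ge a+i$. So, for every $\omega$, the difference $t_\omega(\sigma)-a$ is at least the number of indices $i\ge1$ with $\omega\in V_i\setminus(G\cup Z_i)$. Therefore

$$ECR_w(\sigma)\ge a+\sum_{i=1}^{2K-1}w\big(V_i\setminus(G\cup Z_i)\big)\ge a-1+\frac W\alpha .$$

The choice of $a$ gives $\alpha(a-1)\ge a+2$, so $ECR_w(\pi_w)\le\alpha\,ECR_w(\sigma)$. ■

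**LEMMA 7.** Every strategy using only public steps and $CS$ has $ECR\ge K-1$.

*Proof:* Such a strategy is a single sequence. Let $\tau_0$ perform the same chain actions $A_1,\dots,A_j$ and then call service if needed. It costs at most $3K$ in each scenario, and $ECR(\tau_0)\ge K$ by Lemma 4.

The given sequence costs at least as much as $\tau_0$ in every scenario, except possibly those that it repairs by a shortcut at total cost at most $3K$. There are at most $6K^2$ such shortcuts. The exceptional scenarios therefore have probability at most $6K^2m_{2K-1}/N=6K^2/M$. Hence $ECR\ge K-18K^3/M\ge K-1$. ■

*Proof (of THEOREM 4):* The oracle returns $\pi_w$ whenever this answer is valid, and an optimal service-free strategy otherwise. Put $\kappa=1/(2K+2)$, so that $n^\kappa=o(M)$ as $M\to\infty$.

Fix the random choices of the reduction and run it with the answers $\pi_w$. The priors it submits in this run do not depend on $G$. By Lemma 6 and a union bound over at most $\exp(n^\kappa)$ calls, all these answers are valid with probability $1-o(1)$. In that event the real run is identical, and the reduction learns no non-public step. By Lemma 7, its output costs at least $K-1$.

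On the other hand, one can perform $A_0,R_G,Q$, and then call service if $J=2K$ and follow the chain otherwise. This gives

$$OPT\le a+2+\sum_{\omega\notin G}p_\omega\min\{J(\omega),K\}.$$

The sum has mean $K(1-\theta)/\alpha$ and variance at most $K^2/N$. So $OPT\le a+3+K(1-\theta)/\alpha$ with probability $1-o(1)$.

By (2), the ratio is at least $\alpha\rho-\varepsilon$ with probability $1-o(1)$ over $G$ and the reduction's random choices. For large $M$, averaging gives a fixed $G$ for which this probability is at least $0.9$. ■

## 5. Proof of Theorem 5

Here every strategy is a sequence. Write $c_s$ for the cost of step $s$, $c(S)$ for the total cost of a set $S$, and $P_s$ for the set of steps preceding $s$ in the sequence. The **running cost** of a feasible order of an ideal $S$ is

$$\sum_{s\in S}c_s\,(1-g(P_s)).$$

Calling service afterwards adds $C(1-g(S))$.

For $\lambda>0$, the function $\psi=g-\lambda c$ is supermodular. Its maximizers among the ideals contained in $S$ are therefore closed under union. Let $X(S)$ be the largest of them. The next lemma is a form of Sidney's decomposition [17], extended to submodular search in [6]. We include a proof for completeness.

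**LEMMA 8.** Every feasible order of $S$ with minimal running cost begins with the steps of $X(S)$.

*Proof:* Write $X=X(S)$. For every ideal $P\subseteq S$, supermodularity and the choice of $X$ give

$$g(P\cup X)-g(P)\ge g(X)-g(P\cap X)\ge\lambda\,c(X\setminus P),$$

$$g(P)-g(P\cap X)\le g(P\cup X)-g(X)\le\lambda\,c(P\setminus X).$$

The last inequality is strict if $P\not\subseteq X$.

Move the steps of $X$ to the front, keeping the order within $X$ and within $S\setminus X$. The new order is feasible, and the running cost decreases by

$$\sum_{s\in S\setminus X}c_s\big(g(P_s\cup X)-g(P_s)\big)-\sum_{s\in X}c_s\big(g(P_s)-g(P_s\cap X)\big).$$

This is at least

$$\lambda\sum_{s\in S\setminus X}c_s\,c(X\setminus P_s)-\lambda\sum_{s\in X}c_s\,c(P_s\setminus X)=0,$$

since both sums add up $c_sc_{s'}$ over the pairs in which a step $s\notin X$ precedes a step $s'\in X$. If such a pair exists, the decrease is strictly positive, contradicting minimality. ■

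*Proof (of THEOREM 5):* Append any unused steps to $\sigma$ in a feasible order. They are never reached, so $\sigma$ becomes an order of the set $E$ of all steps with minimal running cost.

Let an optimal strategy $\tau$ perform the ideal $S$ before calling service, and put $q=1-g(S)$. If $q=0$, then $\tau$ is service-free and $\sigma$ is already optimal. Otherwise take $\lambda=q/C$.

The order used by $\tau$ has minimal running cost on $S$, so it begins with $X(S)$. Each of its steps is reached with probability at least $q$. Calling service right after $X(S)$ therefore changes the expected cost by at most

$$-q\,c(S\setminus X(S))+C\big(g(S)-g(X(S))\big)=C\big(\psi(S)-\psi(X(S))\big).$$

This would be negative if $S\ne X(S)$. Hence $S=X(S)$.

Let $Y=X(E)$. Since $\psi(S)\ge\psi(S\cap Y)$, supermodularity gives $\psi(S\cup Y)\ge\psi(Y)$, and so $S\subseteq Y$. Extend $\tau$ by the steps of $Y\setminus S$ before calling service. Each added step is reached with probability at most $q$, so the expected cost changes by at most

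$$q\,c(Y\setminus S)-C\big(g(Y)-g(S)\big)=C\big(\psi(S)-\psi(Y)\big)\le0 .$$

Thus some optimal strategy performs exactly $Y$ before calling service.

By Lemma 8, $\sigma$ begins with $Y$. Its order on $Y$ has minimal running cost, because the cost of the later steps does not depend on that order. So this prefix of $\sigma$, followed by $CS$, is optimal, and hence so is $\mathbf{prune}(\sigma)$. ■

## Conclusions

Planning without service and pruning afterwards is optimal under the hypotheses of Theorem 5, and it loses at most a factor $e/(e-1)$ in every model of Section 1. Unless P = NP, no polynomial-time method guarantees a smaller constant, even when planning without service is trivial. For explicitly listed scenarios, the same factor is the exact black-box price of adding service to an approximation algorithm that accepts all priors.

Two questions remain open. For $\alpha>1$, our lower bound concerns black-box reductions and uses exponentially many steps, and we do not know a matching NP-hardness result. Also, Theorem 2 reweights whole scenarios, so it does not apply to approximation algorithms that rely on independence in a Bayesian network.
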